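\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Conditional extremes of reversible Markov processes:\\ limit laws and optimal rates under canonical norming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional extremes model often approaches its limit slowly, and penultimate normings have been proposed as a remedy. We show that Markov dependence restricts both the limit and the accuracy that such normings can achieve.
Consider a stationary reversible Markov process in continuous time, with Laplace margins, that has a conditional limit at every lag $t$ with location $\alpha_tx$, $0<\alpha_t<1$, and scale $x^{\beta_t}$, $\beta_t<1$. We determine exactly which limits occur. The scale exponent is a constant $\beta\geq 1/2$, and the residual laws are those of explicit integrals of a L\'evy process. If $\beta=1/2$, they contain the limit law of the Gaussian copula as a convolution factor.
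We also consider any Markov chain with $0<\alpha\leq1$, $\beta\neq0$ and a non-singular residual law, and prove that no location--scale norming gives total variation error $o(x^{\beta-1})$ at the first two lags jointly. For $\alpha<1$, smooth normings and finite residual variance, the same bound holds for the conditional distribution function at one of the first three lags.
Hence the rate $(\log n)^{-1/2}$ of the Gaussian copula at return period $n$, the slowest among the standard examples, is the fastest possible for these reversible processes.
\end{abstract}

\section{Introduction}
The damage caused by a flood or a heatwave depends on what follows the first extreme observation. The conditional model of Heffernan and Tawn (2004) describes such behaviour, and it remains informative when the variables are asymptotically independent. For a pair $(X,Y)$ with standard Laplace margins (Keef et al., 2013), its canonical form is the weak limit
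\begin{equation}\label{eq:HT}
 \pr\left(\frac{Y-\alpha x}{x^\beta}\leq z \;\middle|\; X=x\right)\to H(z),\qquad x\to\infty,
\end{equation}
where $|\alpha|\leq 1$, $\beta<1$ and $H$ is a non-degenerate distribution on $\R$. In applications \eqref{eq:HT} is treated as exact above a threshold, so the speed of convergence matters. This speed is usually expressed through the return period $n=1/\pr(X>x)$, for which $x\sim\log n$.

Lugrin, Davison and Tawn (2019) asked whether more refined normings give better approximations, and whether there is a second-order behaviour common to different copulas. Their main example is the Gaussian copula. With correlation $\rho\in(0,1)$ it has
\[
 \alpha=\rho^2,\qquad \beta=1/2,\qquad H=\mathcal N\{0,2\alpha(1-\alpha)\},
\]
and its error, of order $(\log n)^{-1/2}$ up to a factor $\log\log n$, is the largest among the examples of Heffernan and Tawn. Examples alone cannot show whether such slow convergence is exceptional, nor how far a change of norming can reduce it.

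For an isolated pair there is no obstruction, since one can construct copulas for which \eqref{eq:HT} is exact at all large $x$. We show that the position is different when the pair belongs to a Markov process. There are three main conclusions.

First, we find all the conditional limits of stationary reversible Markov processes in continuous time that satisfy \eqref{eq:HT} with $0<\alpha<1$ at every lag. Necessarily $\beta\geq1/2$ and $H$ is infinitely divisible, and when $\beta=1/2$ the law $\mathcal N\{0,2\alpha(1-\alpha)\}$ is a convolution factor of $H$. Thus the Gaussian copula has the smallest possible conditional fluctuations. We assume no moments, densities or path regularity. The inequality behind this result holds for any function of a reversible Markov process, on any state space.

Second, for a Markov chain with $0<\alpha\leq 1$, $\beta\neq0$ and non-singular $H$, reversible or not, no location--scale norming makes the total variation error at the first two lags $o(x^{\beta-1})$. This order is attained for every $\beta\in(0,1)$. Under smoothness and moment conditions, and for $\alpha<1$, we prove the same bound for the bivariate distribution functions studied by Lugrin et al.

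Third, it follows that none of the reversible processes above converges at a faster order than $(\log n)^{-1/2}$ in these senses. The Ornstein--Uhlenbeck process attains this order with the penultimate location function of Lugrin et al.

Section~\ref{sec:existing} reviews related work and Section~\ref{sec:frame} gives the framework. The results are stated in Section~\ref{sec:results} and proved in the Appendix. Section~\ref{sec:disc} discusses their consequences for modelling.

\section{Existing analyses}\label{sec:existing}
For univariate maxima, penultimate approximation goes back to Fisher and Tippett (1928). Hall (1979) proved that no choice of norming constants improves the rate $1/\log n$ at which Gaussian maxima approach their Gumbel limit. Our lower bounds are of this type, but each applies to a whole class of processes.

The limit \eqref{eq:HT} was studied by Heffernan and Resnick (2007) and Resnick and Zeber (2014). Inverted max-stable copulas already give every pair $(\alpha,\beta)\in(0,1)^2$ (Papastathopoulos and Tawn, 2016). From the Gaussian, inverted logistic and logistic copulas, Lugrin et al.\ (2019) proposed the normings
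\begin{equation}\label{eq:LDT}
 a(x)=\{\alpha+\mathcal L_a(x)x^{-\gamma_a}\}x,\qquad
 \log b(x)=\{\beta+\mathcal L_b(x)x^{-\gamma_b}\}\log x,
\end{equation}
with $\mathcal L_a$ and $\mathcal L_b$ slowly varying, and recommended keeping $H$ free of $x$. Papastathopoulos et al.\ (2017) derived the joint limits for Markov chains in discrete time. They noted that the canonical norming leaves a remainder of order $x^{\beta-1}$ in the scale. We prove that other normings cannot remove it.

Two ideas come from outside extreme value theory. Thermodynamic uncertainty relations bound the variance of a current in a Markov jump process from below in terms of the entropy produced (Barato and Seifert, 2015; Gingrich et al., 2016). The version of Liu et al.\ (2020) for arbitrary initial laws has the same algebraic form as our Theorem~\ref{thm:fourier}. A lower bound on variances does not pass to weak limits, however, so we bound characteristic functions instead. Our tool is the theorem of Liskevich and Perelmuter (1995) on the sector of complex times in which a symmetric Markov semigroup contracts $L^p$.

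The functional equation for the residual laws in Section~\ref{sec:frame} is of a type familiar from Ornstein--Uhlenbeck and Mehler semigroups (Bogachev et al., 1996; Sato, 1999, Section~17). Our contribution is to decide which of its solutions are compatible with reversibility.

\section{Sub-asymptotic conditional extremes of Markov processes}\label{sec:frame}
All Markov processes below are time-homogeneous, with kernels $P_t(x,\cdot)$ that satisfy the Chapman--Kolmogorov equations for every $x$. We call a Markov process $(S_t)_{t\geq0}$ \emph{reversible} if it is stationary and $(S_0,S_t)$ has the same law as $(S_t,S_0)$ for all $t$. Stationary one-dimensional diffusions and birth--death processes have this property.

For a real-valued Markov process, the conditional model at lag $t$ states that, given $X_0=x$,
\begin{equation}\label{eq:lag}
 (X_t-\alpha_tx)/x^{\beta_t}\ \xrightarrow{d}\ Z_t\sim H_t,\qquad x\to\infty,
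\end{equation}
with $\beta_t<1$ and $H_t$ non-degenerate. Suppose that this holds at lags $s$ and $t$, with $\alpha_s,\alpha_t>0$. Since $X_s/x\to\alpha_s$ in probability, the Markov property gives
\begin{equation}\label{eq:compose}
 X_{s+t}-\alpha_s\alpha_tx=\alpha_tx^{\beta_s}W+X_s^{\beta_t}W',
\end{equation}
where the normalised variables $(W,W')$ for the two steps converge in law to $H_s\otimes H_t$. So \eqref{eq:lag} holds at lag $s+t$, with $\alpha_{s+t}=\alpha_s\alpha_t$ and $\beta_{s+t}=\max(\beta_s,\beta_t)$. If $\beta_s=\beta_t=\beta$, then
\begin{equation}\label{eq:cocycle}
 Z_{s+t}\overset{d}{=}\alpha_tZ_s+\alpha_s^\beta Z_t',
\end{equation}
with independent terms on the right.

We use two measures of error. Consider a chain $X_0,X_1,\ldots$ that satisfies \eqref{eq:lag} at lag one with parameters $\alpha>0$, $\beta$ and $H$. Subscripts on normings will always denote lags. The first measure is the criterion of Lugrin et al., taken uniformly in $z$:
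\[
 d_k(x)=\sup_z\left|\pr\left\{\frac{X_k-a_k(x)}{b_k(x)}\leq z\;\middle|\;X_0=x\right\}-H_k(z)\right|.
\]
The second concerns the multivariate conditional model and allows all normings. Let $G$ be the joint limit at lags one and two, which is the law of $(Z,\alpha Z+\alpha^\beta Z')$ for independent $Z,Z'\sim H$. With $d_{\rm TV}$ denoting total variation distance, set
\[
 D(x)=\inf_{a_1,a_2\in\R,\ b_1,b_2>0}d_{\rm TV}\left[\operatorname{law}\left\{\left(\frac{X_1-a_1}{b_1},\frac{X_2-a_2}{b_2}\right)\;\middle|\;X_0=x\right\},\,G\right].
\]

We call a pair of normings $(a,b)$ \emph{smooth} if, for large $x$, $a$ is $C^2$, $b$ is $C^1$, and
\[
 a'(x)\to\alpha,\qquad xa''(x)\to0,\qquad xb'(x)/b(x)\to\beta,\qquad x\to\infty.
\]
This covers \eqref{eq:LDT} when $\gamma_a,\gamma_b>0$ and the slowly varying functions are constants or multiples of powers of $\log x$. A law is \emph{non-singular} if its absolutely continuous part is not zero.

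\section{Results}\label{sec:results}
\subsection{Functions of reversible processes}
Our first result says that a reversible system cannot descend from a high level without fluctuating. The observed process need not itself be Markov.

\begin{theorem}\label{thm:fourier}
Let $X_t=h(S_t)$ have Laplace margins, where $(S_t)_{t\geq 0}$ is a reversible Markov process on any measurable space. Let $I\subset(0,\infty)$ be an open interval, let $\gamma:I\to(0,\infty)$ be differentiable, and let $r(u)\to\infty$. Suppose that for each $t\in I$, given $X_0>u$,
\begin{equation}\label{eq:fixed}
 \frac{X_t-u+\gamma(t)r(u)}{r(u)^{1/2}}\ \xrightarrow{d}\ Z_t,\qquad u\to\infty,
\end{equation}
where $Z_t$ may be constant. Then for almost every $t\in I$,
\begin{equation}\label{eq:fourier}
 \left|\E e^{i\xi Z_t}\right|\leq\exp\left\{-\frac{t^2\gamma'(t)^2}{\gamma(t)}\,\xi^2\right\},\qquad \xi\in\R.
\end{equation}
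\end{theorem}

Thus, at almost every lag with $\gamma'(t)\neq0$, the limit has an entire density and its variance is at least $2t^2\gamma'(t)^2/\gamma(t)$.

Suppose, for example, that a conditional limit exists for all $t\in I$ with location $x-\gamma(t)x^\delta$ and scale $x^\beta$, where $0<\delta\leq1$ and $\gamma$ is not constant. Given $X_0>u$, the excess $X_0-u$ is standard exponential. If $\beta<\delta/2$, then \eqref{eq:fixed} would hold with $r(u)=u^\delta$ and $Z_t=0$, which contradicts \eqref{eq:fourier}. Hence
\begin{equation}\label{eq:half}
 \beta\geq\delta/2.
\end{equation}
The case $\delta=1$ is the canonical model with $\alpha_t=1-\gamma(t)$. When $\delta<1$ we have $\alpha=1$, and the penultimate term of the location imposes a lower bound on the leading term of the scale.

\subsection{Reversible Markov processes}
If the observed process is Markov, the possible limits can be described completely. The Gaussian coefficient of a L\'evy process is the variance per unit time of its Brownian part.

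\begin{theorem}\label{thm:class}
For $t>0$, let $0<\alpha_t<1$, let $\beta_t<1$ and let $H_t$ be non-degenerate. There is a reversible Markov process $(X_t)_{t\geq0}$ with Laplace margins that satisfies \eqref{eq:lag} for every $t>0$ if and only if the following three conditions hold.
\begin{enumerate}
\item[(i)] $\alpha_t=e^{-\kappa t}$ and $\beta_t=\beta$ for some $\kappa>0$ and $\beta\in[1/2,1)$.
\item[(ii)] There is a L\'evy process $L$ such that $H_t$ is the law of
\begin{equation}\label{eq:levy}
 \int_0^te^{-\kappa(t-s)-\kappa\beta s}\,dL_s,\qquad t>0.
\end{equation}
\item[(iii)] If $\beta=1/2$, the Gaussian coefficient of $L$ is at least $2\kappa$.
\end{enumerate}
In particular, if $\beta=1/2$, then $H_t$ is the convolution of $\mathcal N\{0,2\alpha_t(1-\alpha_t)\}$ with an infinitely divisible law.
\end{theorem}

Reversibility cannot be omitted. In the Laplace analogue of the autoregression of Gaver and Lewis (1980), $X_t=e^{-t}X_0+Z_t$, where $Z_t$ is zero with probability $e^{-2t}$ and is otherwise standard Laplace. This stationary Markov process satisfies \eqref{eq:lag} exactly, with $\beta=0$.

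\subsection{Rates for Markov chains}
The lower bounds in the next theorem require neither reversibility nor stationarity.

\begin{theorem}\label{thm:rate}
Let a real-valued Markov chain satisfy \eqref{eq:lag} at lag one, with $0<\alpha\leq1$, $\beta<1$, $\beta\neq0$ and limit $H$.
\begin{enumerate}
\item[(i)] If $H$ is non-singular, then
\[
 \liminf_{x\to\infty}\ x^{1-\beta}\sup_{x\leq y\leq2x}D(y)>0.
\]
\item[(ii)] Suppose that $\alpha<1$ and $H$ has finite variance. For any smooth $(a_1,b_1)$, and any normings at lags two and three,
\[
 \limsup_{x\to\infty}\ x^{1-\beta}\max\{d_1(x),d_2(x),d_3(x)\}>0.
\]
\end{enumerate}
Conversely, for each $(\alpha,\beta)\in[0,1]\times[0,1)$ there is a stationary chain with Laplace margins, these parameters and uniform $H$ that has the following property. If $\alpha\beta\neq0$, then $D(x)=O(x^{\beta-1})$. If $\alpha\beta=0$, then after location--scale norming the law of $(X_1,X_2)$ given $X_0=x$ is the same for all large $x$.
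\end{theorem}

For $(\alpha,\beta)\in[0,1]\times[0,1)$ and non-singular $H$, joint convergence at a polynomial rate in $n$ is therefore possible precisely when $\alpha\beta=0$. Of the three copulas studied by Lugrin et al., the logistic has $\beta=0$ and the inverted logistic has $\alpha=0$. Only the Gaussian, which converges most slowly, is subject to the obstruction.

\subsection{The Gaussian copula}
Combining the two preceding theorems identifies the best rate.

\begin{theorem}\label{thm:best}
Let $(X_t)_{t\geq0}$ be a reversible Markov process with Laplace margins that satisfies \eqref{eq:lag} with $0<\alpha_t<1$ for every $t>0$. Fix $t>0$, and define $D$ and $d_k$ from the chain $X_0,X_t,X_{2t},\ldots$. Then
\[
 \liminf_{x\to\infty}\ x^{1/2}\sup_{x\leq y\leq2x}D(y)>0,
\]
and the left side is infinite if $\beta>1/2$. If $H_t$ has finite variance and the normings at lag $t$ are smooth, then $\max_{k\leq3}d_k(x)$ is not $o(x^{-1/2})$.

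For the Ornstein--Uhlenbeck process with correlation $e^{-\kappa s/2}$ at lag $s$, transformed to Laplace margins, $D(x)$ and each $d_k(x)$ are $O(x^{-1/2})$. This is achieved at lag $s$ by
\begin{equation}\label{eq:gaussnorm}
 a(x)=\alpha_sx+\tfrac12(1-\alpha_s)\log x,\qquad b(x)=x^{1/2},\qquad \alpha_s=e^{-\kappa s}.
\end{equation}
\end{theorem}

The location in \eqref{eq:gaussnorm} is due to Lugrin et al.\ (2019, Theorem~4.1). The upper bound removes a factor $\log\log n$ from the rate stated there for this location with the fixed limit $H$.

\section{Implications for penultimate models}\label{sec:disc}
Corrections such as \eqref{eq:LDT} are useful, as \eqref{eq:gaussnorm} shows, but in the setting of Theorem~\ref{thm:rate} they cannot take the error below order $x^{\beta-1}$. The reason is visible even when the one-step model is exact. If $X_1=\alpha x+x^\beta Z$ and $X_2=\alpha X_1+X_1^\beta Z'$, then
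\begin{equation}\label{eq:bilinear}
 \frac{X_2-\alpha^2x}{x^\beta}
 =\alpha Z+(\alpha+x^{\beta-1}Z)^\beta Z'
 =\alpha Z+\alpha^\beta Z'+\beta(\alpha x)^{\beta-1}ZZ'+O_p(x^{2\beta-2}).
\end{equation}
The product term changes the shape of the residual law, and its coefficient is fixed by the first-order parameters. A more accurate model must let this shape depend on $x$. Iterating the one-step model retains the term without adding parameters.

Theorem~\ref{thm:class} also bears on the choice of $H$. A non-Gaussian infinitely divisible law satisfies $-\log\pr(|Z|>z)=O(z\log z)$ (Sato, 1999, Theorem~26.1). For the processes of that theorem, any residual law with lighter tails must therefore be Gaussian. This excludes, as exact limits, the densities proportional to $\exp(-|z|^\delta)$ with $\delta>1$ and $\delta\neq2$, which are among those used by Wadsworth and Tawn (2022). Likewise, a fitted value $\beta<1/2$ cannot be the limiting exponent of such a process.

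The classification requires canonical normings with $0<\alpha_t<1$ at all positive lags, and the rate bounds concern a residual law that is the same at all levels. The processes that we construct to prove sufficiency in Theorem~\ref{thm:class} are artificial. We have not determined which limits remain possible under a further condition such as stochastic monotonicity.

\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:fourier}}
Let $\pi$ be the law of $S_0$. The operators $P_t$ are self-adjoint contractions on $L^2(\pi)$. They are non-negative because $P_t=P_{t/2}^2$, and they decrease in $t$ because $P_{t+s}=P_{t/2}P_sP_{t/2}$. Uniqueness of non-negative roots gives $P_t=P_1^t$ for rational $t>0$, and monotonicity extends this to all $t>0$. For $\Re z>0$ define $P_z=P_1^z$ by the spectral theorem, with $0^z=0$. The map $z\mapsto P_z$ is holomorphic.

The following lemma follows from the sector theorem of Liskevich and Perelmuter (1995). We include the short proof.

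\begin{lemma}\label{lem:sector}
If $\pi(A),\pi(B)>0$, $|f|\leq1_B$, $\Re z>0$ and $\theta=\arg z$, then
\[
 \left|\frac1{\pi(A)}\int_AP_zf\,d\pi\right|\leq\left\{\frac{\pi(B)}{\pi(A)}\right\}^{\sin^2(\theta/2)}.
\]
\end{lemma}

\begin{proof}
The case $\theta=0$ is clear. Otherwise define $p>2$ by $1/p=\sin^2(\theta/2)$, so that $\cos\theta=1-2/p$. By H\"older's inequality it suffices to show that $\|P_zf\|_p\leq\|f\|_p$.

Put $J(w)=|w|^{p-2}w$. For complex $w_0\neq w_1$, write $v=w_1-w_0$ and $w_s=w_0+sv$. Differentiation along the segment gives
\[
 v\,\overline{\{J(w_1)-J(w_0)\}}=|v|^2\int_0^1|w_s|^{p-2}\left\{\frac p2+\left(\frac p2-1\right)\frac{(v\overline{w_s})^2}{|vw_s|^2}\right\}ds.
\]
This number lies in the convex sector $|\arg w|\leq\arcsin(1-2/p)=\pi/2-|\theta|$.

For $\delta>0$, the operator $Q=(\mathrm{Id}-P_\delta)/\delta$ is bounded on $L^\infty(\pi)$. Let $f_s=\exp(-se^{i\theta}Q)f$. Reversibility gives
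\[
 \frac{d}{ds}\|f_s\|_p^p=-\frac p{2\delta}\Re\left(e^{i\theta}\,\E\left[\{f_s(S_0)-f_s(S_\delta)\}\overline{\{J(f_s(S_0))-J(f_s(S_\delta))\}}\right]\right)\leq0.
\]
Hence $\|e^{-zQ}f\|_p\leq\|f\|_p$. As $\delta\to0$, the spectral theorem gives $e^{-zQ}f\to P_zf$ in $L^2(\pi)$, and Fatou's lemma completes the proof.
\end{proof}

Write $r=r(u)$ and $\phi_t(\xi)=\E e^{i\xi Z_t}$. Fix $\xi\in\R$ and $c>0$, and let $I_c$ be the open set $\{t\in I:\gamma(t)<c\}$. Define
\[
 f_u=e^{i\xi(h-u)/\sqrt r}\,1\{h>u-cr\},\qquad F_u(z)=\E\{P_zf_u(S_0)\mid X_0>u\}.
\]
We have $\pr(X_0>y)\leq e^{-y}/2$ for all real $y$, with equality for $y\geq0$. For $u>0$, Lemma~\ref{lem:sector} therefore gives
\begin{equation}\label{eq:growth}
 |F_u(z)|\leq\exp\{cr(\arg z)^2/4\},\qquad\Re z>0.
\end{equation}

For $t\in I_c$, the event $X_t>u-cr$ has conditional probability tending to one, so \eqref{eq:fixed} implies
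\[
 G_u(t):=e^{i\xi\gamma(t)\sqrt r}F_u(t)\to\phi_t(\xi).
\]
The functions $G_u$ are continuous and bounded by one, so they converge in $L^1_{\rm loc}(I_c)$. Translation is continuous in $L^1$, so $G_u(\cdot+s/\sqrt r)$ has the same limit for each real $s$. A diagonal argument gives a sequence $u\to\infty$ along which, for almost every $t\in I_c$,
\[
 G_u(t+s/\sqrt r)\to\phi_t(\xi)\qquad\text{for all rational }s.
\]

Fix such a $t$, and put $K_u(s)=e^{i\xi\gamma(t)\sqrt r}F_u(t+s/\sqrt r)$. This function is holomorphic for $|s|<t\sqrt r$. Since $\gamma$ is differentiable,
\begin{equation}\label{eq:vitali}
 K_u(s)\to\phi_t(\xi)e^{-i\xi\gamma'(t)s}
\end{equation}
for rational $s$. By \eqref{eq:growth}, $|K_u(s)|\leq\exp\{c(\Im s)^2/(4t^2)+o(1)\}$ locally uniformly in $\mathbb C$. Vitali's theorem extends \eqref{eq:vitali} to all complex $s$. Taking $s=iy$ gives
\[
 |\phi_t(\xi)|\leq\exp\{cy^2/(4t^2)-\xi\gamma'(t)y\},\qquad y\in\R,
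\]
and the minimum of the right side is $\exp\{-t^2\gamma'(t)^2\xi^2/c\}$. Apply this to all rational $\xi$ and $c$, let $c\downarrow\gamma(t)$, and use the continuity of $\phi_t$ to obtain \eqref{eq:fourier}.\qed

\subsection{Proof of Theorem~\ref{thm:class}: necessity}
By \eqref{eq:compose}, $\alpha_t$ is multiplicative and hence decreasing, so $\alpha_t=e^{-\kappa t}$ with $\kappa>0$. Also $\beta_t$ is non-decreasing and $\beta_{2t}=\beta_t$, so $\beta_t$ is a constant $\beta$. Inequality \eqref{eq:half} with $\delta=1$ gives $\beta\geq1/2$, which proves (i).

We next show that $H_t$ is infinitely divisible. Let $\phi_t$ be its characteristic function. Iteration of \eqref{eq:cocycle} gives $\phi_t(\xi)=\prod_{k=1}^m\phi_{t/m}(c_k\xi)$ with $c_k\in[\alpha_t,1]$. Choose $\xi_0>0$ such that $|\phi_t|\geq1/2$ on $[0,\xi_0]$. On this interval $\sum_k\{1-|\phi_{t/m}(c_k\xi)|^2\}\leq\log4$, and integration gives
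\[
 \int_0^{\alpha_t\xi_0}\{1-|\phi_{t/m}(\xi)|^2\}\,d\xi=O(1/m).
\]
The symmetrisation of $H_{t/m}$ therefore tends to a point mass at zero. After centring at their medians, the $m$ summands form a null array, and Khintchine's theorem (Sato, 1999, Theorem~9.3) gives infinite divisibility.

Put $\lambda=\kappa(1-\beta)$. Let $\psi_t$ be the log characteristic function of $Z_t/\alpha_t$ and let $\nu_t$ be its L\'evy measure. Equation \eqref{eq:cocycle} becomes
\begin{equation}\label{eq:psi}
 \psi_{s+t}(\xi)=\psi_s(\xi)+\psi_t(e^{\lambda s}\xi).
\end{equation}
The tails $N_t(v)=\nu_t\{(e^{\lambda v},\infty)\}$ satisfy $N_{s+t}(v)=N_s(v)+N_t(v-s)$. Hence $N_t(v)=K(v)-K(v-t)$ for a non-decreasing function $K$ on $\R$. Each $N_t$ is non-increasing, so $K$ is midpoint concave, and therefore concave. Its right derivative decreases to zero at $+\infty$, and so equals $\nu\{(e^{\lambda v},\infty)\}$ for a measure $\nu$ on $(0,\infty)$. Treating the negative half-line in the same way gives
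\begin{equation}\label{eq:nu}
 \nu_t(B)=\int_0^t\nu(e^{-\lambda s}B)\,ds.
\end{equation}
Since $t\int(1\wedge z^2)\,d\nu\leq\int(1\wedge z^2)\,d\nu_t$, the measure $\nu$ is a L\'evy measure.

Let $\psi^\nu$ be a L\'evy exponent with this measure and no Gaussian part. Then $\psi_t(\xi)-\int_0^t\psi^\nu(e^{\lambda s}\xi)\,ds$ has the form $im_t\xi-v_t\xi^2/2$ with $v_t\geq0$, and it also satisfies \eqref{eq:psi}. Interchanging $s$ and $t$ in that equation shows that $m_t/(e^{\lambda t}-1)$ and $v_t/(e^{2\lambda t}-1)$ are constant. Thus $\psi_t(\xi)=\int_0^t\psi(e^{\lambda s}\xi)\,ds$ for a L\'evy exponent $\psi$, which is (ii).

Finally, let $\beta=1/2$ and let $\sigma^2$ be the Gaussian coefficient of $L$. By \eqref{eq:levy}, the Gaussian part of $H_t$ has variance $\sigma^2\alpha_t(1-\alpha_t)/\kappa$. By the L\'evy--Khintchine formula, this variance is the limit of $-2\xi^{-2}\log|\phi_t(\xi)|$ as $\xi\to\infty$. Theorem~\ref{thm:fourier} applies with $r(u)=u$ and $\gamma(t)=1-\alpha_t$, so for almost every $t$,
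\[
 \frac{\sigma^2\alpha_t(1-\alpha_t)}{\kappa}\geq\frac{2(\kappa t\alpha_t)^2}{1-\alpha_t}.
\]
Letting $t\to0$ gives $\sigma^2\geq2\kappa$. This proves (iii) and the final assertion.\qed

\subsection{Proof of Theorem~\ref{thm:class}: sufficiency}
Detailed balance makes large upward jumps difficult to arrange. We therefore add a second coordinate, which increases during the descent and is used up by such jumps, and then encode both coordinates in one real variable.

\paragraph{Construction.}
Let $\psi$ be the exponent of $L$. Put $\psi_0(\xi)=\psi(\xi)+\kappa\xi^2$ if $\beta=1/2$, and $\psi_0=\psi$ otherwise. By (iii), $\psi_0$ is a L\'evy exponent, so it is a locally uniform limit of compound Poisson exponents with bounded jumps. By running through such a sequence slowly, we obtain for large $y$ measures $\nu^y$ on $[-\log y,\log y]$, of mass at most $\log y$, such that
\[
 \int(e^{i\xi z}-1)\,\nu^y(dz)\to\psi_0(\xi),\qquad y\to\infty,
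\]
locally uniformly in $\xi$.

For integers $j,g\geq0$, put
\[
 y_j=j^{1/2},\quad h_j=y_{j+1}-y_j,\quad \pi_j=e^{-y_j}-e^{-y_{j+1}},\quad \pi(y_j,g)=\pi_j(1-e^{-1})e^{-g}.
\]
Then $\pi$ is a probability distribution, and $\pi(y,g)\asymp e^{-y-g}/(1+y)$. Let $\delta=(1-\beta)/4$ and $c(y)=\kappa y-2y^{\beta+\delta}$, and write $[v]$ for a level $y_j$ nearest to $v$. From each state $(y,g)$ with $y=y_j\geq y_*$, allow three kinds of move:
\begin{enumerate}
\item[(a)] to $(y_{j+1},g)$, at rate $c(y)/h_j^2$;
\item[(b)] to $([y-2y^\delta],\,g+\lfloor y^\delta\rfloor)$, at rate $y^\beta$;
\item[(c)] to $([y+y^\beta z],\,g-\lceil2y^\beta\log y\rceil)$, at rate $\nu^y(dz)$, provided that the new second coordinate is non-negative.
\end{enumerate}
The constant $y_*$ is so large that $c(y)>0$ and no move changes $y$ by more than $y/2$. Add the reverse of every move, at the rate that gives detailed balance with respect to $\pi$.

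For large $y_*$, moves (b) and (c) lower $y+g$ by at least $y^\delta-1$. A state at level $y$ can be reached by these moves from $O(y^2)$ states. The total rate of their reverses at level $y$ is therefore $O\{y^3e^{-(y/2)^\delta}\}=o(1)$, uniformly in $g$. The total rate $q(y,g)$ of all moves is $O(1+y^3)$, so $\sum\pi q<\infty$. On each communicating class with more than one state, the jump chain has the finite invariant measure $\pi q$ and is recurrent. Hence the chain does not explode, and it is reversible with law $\pi$.

Partition $\R$, from left to right, into intervals of Laplace probability $\pi_0,\pi_1,\ldots$. Divide the $j$th interval into subintervals of probability $\pi(y_j,g)$, $g\geq0$. Let $X_t$ be constant between jumps of the chain, and at each jump draw it afresh from the Laplace law restricted to the subinterval of the new state. Then $X$ is a reversible Markov process with Laplace margins. At high levels it differs from the first coordinate by $O(1)$. It therefore suffices to prove \eqref{eq:lag} for that coordinate, started from $(y,g)$ with $y\to\infty$, uniformly in $g$.

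\paragraph{Convergence.}
Let $Y$ be the first coordinate of the modified chain in which the reverses of (b) and (c) are suppressed and the proviso in (c) is ignored. It is a Markov chain by itself. Put
\[
 U_s=(e^{\kappa s}Y_s-y)/y^\beta,\qquad\tau=\inf\{s:|U_s|>y^{(1-\beta)/2}\}.
\]
Fix $t$. For $s<t\wedge\tau$ we have $Y_s=e^{-\kappa s}y\{1+o(1)\}$, uniformly.

At a level $v=y_j$ we have $h_j\sim1/(2v)$ and
\[
 \frac{h_{j-1}}{h_j}=1+O(v^{-2}),\qquad\frac{c(y_{j-1})}{c(y_j)}=1+O(v^{-2}),\qquad\frac{\pi_{j-1}}{\pi_j}=1+h_j+O(v^{-2}).
\]
Consequently (a) and its reverse together have drift $-c(v)+O(1)$, second moment $2c(v)\{1+o(1)\}$ per unit time, and jumps of size $O(1/v)$. Move (b) has drift $-2v^{\beta+\delta}+o(1)$ and second moment $O(v^{\beta+2\delta})=o(v^{2\beta})$ per unit time. The two drifts sum to $-\kappa v+O(1)$.

Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
 \E e^{i\xi U_{t\wedge\tau}}=1+\E\int_0^{t\wedge\tau}e^{i\xi U_s}\Psi_s\,ds.
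\end{equation}
With $\zeta=\xi e^{\kappa s}y^{-\beta}$, the time derivative contributes $i\zeta\kappa Y_s$ to $\Psi_s$, which cancels the drift. Thus
\[
 \Psi_s=-\zeta^2c(Y_s)+\int(e^{i\zeta Y_s^\beta z}-1)\,\nu^{Y_s}(dz)+o(1)=\psi(e^{\lambda s}\xi)+o(1),\qquad\lambda=\kappa(1-\beta),
\]
uniformly for $s<t\wedge\tau$ and bounded $\xi$.

Since $\psi(\xi)\to0$ as $\xi\to0$, equation \eqref{eq:dynkin} and the truncation inequality for characteristic functions show that $U_{t\wedge\tau}$ is tight as $y\to\infty$. Hence $\pr(\tau\leq t)\to0$. Gronwall's inequality applied to \eqref{eq:dynkin} now gives
\[
 \E e^{i\xi U_{t\wedge\tau}}\to\exp\int_0^t\psi(e^{\lambda s}\xi)\,ds.
\]
So $(Y_t-\alpha_ty)/y^\beta=\alpha_tU_t$ converges in law to \eqref{eq:levy}.

It remains to couple the original chain with the modified one. They agree until a reverse of (b) or (c) occurs or a move (c) is refused. The first of these events has probability $o(1)$ before time $t\wedge\tau$. With probability tending to one, there are at most $(\log y)^2$ moves (c) by time $t$, and none before time $(\log y)^{-2}$. Together they lower $g$ by $O\{y^\beta(\log y)^3\}$. Also with probability tending to one, moves (b) have raised $g$ by at least $y^{\beta+\delta}/\{2(\log y)^2\}$ by time $(\log y)^{-2}$. On these events no move is refused when $y$ is large. All the estimates are uniform in the initial value of $g$.\qed

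\subsection{Proof of Theorem~\ref{thm:rate}}
\paragraph{Part (i).}
Suppose that the assertion fails. Then along a sequence $x\to\infty$ we can choose normings $a_k(y),b_k(y)$, for $y\in[x,2x]$ and $k=1,2$, whose total variation errors are all at most $\eta=o(x^{\beta-1})$. By convergence of types, uniformly for $y\in[x,2x]$,
\begin{equation}\label{eq:types}
 a_k(y)=\alpha^ky+o(y^\beta),\qquad b_k(y)\sim y^\beta.
\end{equation}

Let $\phi$ be the characteristic function of $Z\sim H$, and let $\mu_y$ be the law of $a_1(y)+b_1(y)Z$. Fix $\xi$, put $\omega=\xi/(\alpha x)^\beta$, and define
\[
 m(v)=\left|\int e^{i\omega w}P_1(v,dw)\right|,\qquad M(y)=\left|\phi\{\omega\alpha^\beta b_2(y)\}\right|.
\]
In the approximating model for $X_0=y$, the variable $X_1$ has law $\mu_y$. The conditional characteristic function of $X_2$ given $X_1=v$ has modulus $M(y)$ at $\omega$, whatever the value of $v$. This model is within $2\eta$ of the law $\mu_y(dv)P_1(v,dw)$ in total variation. Testing against $e^{i\omega w}$ times a function of $v$ of modulus one gives
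\begin{equation}\label{eq:mM}
 \int|m(v)-M(y)|\,\mu_y(dv)\leq4\eta.
\end{equation}
The Markov property enters through the fact that $m$ does not depend on $y$.

Let $\varpi>0$ be the mass of the absolutely continuous part of $H$. Affine changes of variable act continuously on $L^1(\R)$. By \eqref{eq:types}, there is therefore $\delta>0$ such that, for large $x$, the measure $\mu_y\wedge\mu_{y'}$ has mass at least $\varpi/2$ whenever $y,y'\in[x,2x]$ and $|y-y'|\leq\delta x^\beta$. For these pairs, \eqref{eq:mM} gives $|M(y)-M(y')|\leq16\eta/\varpi$. Joining $x$ to $2x$ by such steps yields
\[
 |M(2x)-M(x)|\leq16\eta\lceil x^{1-\beta}/\delta\rceil/\varpi\to0.
\]
But $M(x)\to|\phi(\xi)|$ and $M(2x)\to|\phi(2^\beta\xi)|$. Thus $|\phi(\xi)|=|\phi(2^\beta\xi)|$ for every $\xi$. As $\beta\neq0$, iteration towards zero gives $|\phi|\equiv1$, so $H$ is degenerate. This is a contradiction.

\paragraph{Part (ii): an expansion.}
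Write $\varepsilon=x^{\beta-1}$ and $(a,b)=(a_1,b_1)$. Suppose that $d_k(x)=o(\varepsilon)$ for $k=1,2,3$, so that \eqref{eq:types} holds for these $k$. Fix $k\in\{1,2\}$ and take independent $Z_*\sim H_k$ and $Z\sim H$. Put $A=\alpha Z_*$ and $B=\alpha^{k\beta}Z$, so that $A+B\sim H_{k+1}$.

We claim that there are functions $m\to0$, $p\to1$ and $q\to1$ of $x$ such that, for every $g\in C_c^\infty(\R)$,
\begin{equation}\label{eq:expand}
 \E g(m+pA+qB+\varepsilon cAB)=\E g(A+B)+o(\varepsilon),\qquad c=\beta\alpha^{-k-1}\neq0.
\end{equation}
To prove this, let $\mathcal J=[\alpha^kx/2,2x]$ and $Y=a_k(x)+b_k(x)Z_*$, and set
\[
 T(y)=\frac{a(y)+b(y)Z-a_{k+1}(x)}{b_{k+1}(x)},\qquad\Gamma(y)=\E g\{T(y)\}.
\]

The total variation of $\Gamma$ on $\mathcal J$ is bounded as $x\to\infty$. Indeed, $a'\geq\alpha/2$ and $b'=O(\varepsilon)$ on $\mathcal J$. So $T$ is monotone there when $|Z|\leq c_0/\varepsilon$, for a small constant $c_0$, and then $g\circ T$ has variation at most $\|g'\|_1$. When $|Z|>c_0/\varepsilon$, its variation is $O(\varepsilon^{-1}+|Z|)=O(|Z|)$, which is integrable.

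By Chebyshev's inequality $\pr(Y\notin\mathcal J)=O(\varepsilon^2)$, and so $\pr(X_k\notin\mathcal J\mid X_0=x)=o(\varepsilon)$. The integrals of a function of bounded variation against two laws differ by at most its variation times their Kolmogorov distance. Using in turn the bounds on $d_{k+1}$, $d_1$ and $d_k$, we obtain
\begin{align*}
 \E g(A+B)&=\E\left[g\left\{\frac{X_{k+1}-a_{k+1}(x)}{b_{k+1}(x)}\right\}\;\middle|\;X_0=x\right]+o(\varepsilon)\\
 &=\E\{\Gamma(X_k)1_{\mathcal J}(X_k)\mid X_0=x\}+o(\varepsilon)\\
 &=\E[g\{T(Y)\}1_{\mathcal J}(Y)]+o(\varepsilon).
\end{align*}
Now expand $a$ and $b$ about $a_k(x)$. On $\{Y\in\mathcal J\}$ this gives $T(Y)=m+pA+qB+\varepsilon(cAB+R)$, where, with the argument $x$ omitted,
\[
 m=\frac{a(a_k)-a_{k+1}}{b_{k+1}},\qquad p=\frac{a'(a_k)b_k}{\alpha b_{k+1}},\qquad q=\frac{b(a_k)}{\alpha^{k\beta}b_{k+1}}.
\]
These coefficients have the stated limits by \eqref{eq:types}. Smoothness implies that $R1_{\mathcal J}(Y)\to0$ pointwise, and that it is bounded by a constant multiple of $A^2+|AB|$. Dominated convergence proves \eqref{eq:expand}.

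\paragraph{Part (ii): a regression identity.}
The rest of the argument is in the spirit of the regression characterisations of Laha and Lukacs (1960). We may centre $A$ and $B$, since this only translates $g$ and changes $m$, $p$ and $q$ by $o(1)$.

Let $\eta=\max(|m|,|p-1|,|q-1|,\varepsilon)$. Along a subsequence,
\[
 (m,\,p-1,\,q-1,\,\varepsilon c)/\eta\to(\bar m,\bar p,\bar q,\bar c)\neq0.
\]
Taylor expansion of the left side of \eqref{eq:expand} about $A+B$ has remainder $O(\eta^2)$, because $A$, $B$ and $AB$ are square integrable. Division by $\eta$ gives
\begin{equation}\label{eq:regress}
 \E\{g'(A+B)(\bar m+\bar pA+\bar qB+\bar cAB)\}=0,\qquad g\in C_c^\infty(\R).
\end{equation}
A finite signed measure on $\R$ with zero distributional derivative vanishes. Hence $\E(\bar m+\bar pA+\bar qB+\bar cAB\mid A+B)=0$.

For a centred variable $V$ with variance $\sigma_V^2\in(0,\infty)$, and for small $\xi\neq0$, define
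\[
 w_V(\xi)=\frac{\E(Ve^{i\xi V})}{\E e^{i\xi V}}=i\sigma_V^2\xi+o(\xi),\qquad F_V(\xi)=\frac{\sigma_V^2}{w_V(\xi)}.
\]
Taking Fourier transforms gives $\bar m+\bar pw_A+\bar qw_B+\bar cw_Aw_B=0$ near zero. The terms of orders zero and one in $\xi$ show that $\bar m=0$ and
\begin{equation}\label{eq:pq}
 \bar p\sigma_A^2+\bar q\sigma_B^2=0,\qquad\bar p\neq0,
\end{equation}
where $\bar p=0$ is excluded because it would make all four coefficients vanish. Dividing the identity by $w_Aw_B$ shows that $F_B-F_A$ is constant near zero.

Let $\Lambda=\alpha^{\beta-1}>1$. Let $V_1,V_2,V_3$ be independent, with $V_j$ distributed as $\Lambda^{j-1}(Z-\E Z)$, and write $F_j=F_{V_j}$. Up to a common scale factor, $(A,B)$ is $(V_1,V_2)$ for $k=1$ and $(V_1+V_2,V_3)$ for $k=2$. Note that $F_{sV}(\xi)=sF_V(s\xi)$.

The case $k=1$ gives $F_2=F_1+\theta$ for a constant $\theta$, and scaling gives $F_3=F_2+\Lambda\theta$. The case $k=2$ then shows that $F_{V_1+V_2}-F_1$ is constant. On the other hand $w_{V_1+V_2}=w_{V_1}+w_{V_2}$, so with $s=1/(1+\Lambda^2)$,
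\[
 F_{V_1+V_2}=\frac{F_1(F_1+\theta)}{F_1+s\theta}=F_1+(1-s)\theta-\frac{s(1-s)\theta^2}{F_1+s\theta}.
\]
Since $|F_1(\xi)|\to\infty$ as $\xi\to0$, we must have $\theta=0$. Then $\xi F_1(\xi)$ is invariant under $\xi\mapsto\xi/\Lambda$, so it equals its limit $-i$ at zero. The characteristic function of $V_1$ is therefore Gaussian near zero, which implies that $H$ is Gaussian.

It remains to exclude this case. If $A$ and $B$ are centred Gaussian, then $pA+qB=rS_x$, where $r\to1$, the variable $S_x$ has the law of $A+B$, and $S_x\to A+B$ in $L^2$. Expand \eqref{eq:expand} about $S_x$ instead, with $\eta=\max(|m|,|r-1|,\varepsilon)$. This gives \eqref{eq:regress} with a non-zero coefficient vector in which $\bar p=\bar q$, contradicting \eqref{eq:pq}.

\paragraph{The converse.}
Let $Z$ be uniform on $[1,2]$ if $\alpha<1$, and on $[-2,-1]$ if $\alpha=1$. For $x\geq x_0$, let the next state be $\alpha x+x^\beta Z$, where $x_0\geq1$ is so large that this always lies in $(0,x]$. The transition density is at most one. The image of the Laplace law restricted to $[x_0,\infty)$ therefore has density at most $\int_y^\infty e^{-x}\,dx/2=e^{-y}/2$ at $y>0$, and no mass elsewhere.

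For $x<x_0$, draw the next state from the normalised difference between the Laplace law and this image. The Laplace law is then stationary. If $\alpha>0$, the first equality in \eqref{eq:bilinear} holds for large $x$. Conditionally on $Z$, it rescales a uniform variable by $1+O(x^{\beta-1})$, so $D(x)=O(x^{\beta-1})$, and there is no error if $\beta=0$. If $\alpha=0<\beta$, then $(X_1/x^\beta,X_2/x^{\beta^2})=(Z,Z^\beta Z')$ for large $x$. If $\alpha=\beta=0$, the kernel is the same for all $x\geq x_0$.\qed

\subsection{Proof of Theorem~\ref{thm:best}}
By Theorem~\ref{thm:class}, $\beta\geq1/2$ and $H_t$ is infinitely divisible. Its L\'evy measure is absolutely continuous by \eqref{eq:nu}. Being non-degenerate, $H_t$ has either a Gaussian factor or a non-trivial compound Poisson factor with absolutely continuous jumps. In both cases it is non-singular, and the lower bounds follow from Theorem~\ref{thm:rate}.

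For the upper bound, write $X_s=\ell(V_s)$, where $V$ is the standard Gaussian process and $\ell(v)=-\log[2\{1-\Phi(v)\}]$ for $v>0$. Mills' ratio gives
\[
 \ell(v)=v^2/2+\log v+O(1),\qquad\ell'(v)=v+O(1/v),\qquad v\to\infty.
\]
Let $x=\ell(v)$, $\rho=\alpha_s^{1/2}$ and $\sigma=(1-\rho^2)^{1/2}$. The normings \eqref{eq:gaussnorm} satisfy $a(x)=\ell(\rho v)+O(1)$ and $b(x)=2^{-1/2}v\{1+O(v^{-2}\log v)\}$.

Given $V_0=v$, we have $V_s=\rho v+\sigma N$ with $N$ standard normal. The normalised variable is $2^{1/2}\rho\sigma T(N)$, where
\[
 T(z)=\frac{\ell(\rho v+\sigma z)-a(x)}{2^{1/2}\rho\sigma b(x)}
\]
is an increasing $C^1$ bijection of $\R$. Uniformly for $|z|\leq v^{1/4}$,
\[
 T(z)=z+O\{(1+z^2)/v\},\qquad T'(z)=1+O\{(1+|z|)/v\}.
\]

At finitely many distinct positive lags, the variables $N$ have a non-degenerate Gaussian density $f$ that does not depend on $v$. Let $\mathbf T$ apply the corresponding maps $T$ coordinatewise. The total variation error equals the distance between the densities $f$ and $(f\circ\mathbf T)\det\mathbf T'$. Their ratio is $1+O\{(1+\|z\|^3)/v\}$ for $\|z\|\leq v^{1/4}$, and the remaining region has probability $o(1/v)$ under $f$. The error is therefore $O(1/v)=O(x^{-1/2})$, which bounds both $D(x)$ and $d_k(x)$.\qed

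\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Barato, A. C. and Seifert, U. (2015) Thermodynamic uncertainty relation for biomolecular processes. \emph{Physical Review Letters} \textbf{114}, 158101.

Bogachev, V. I., R\"ockner, M. and Schmuland, B. (1996) Generalized Mehler semigroups and applications. \emph{Probability Theory and Related Fields} \textbf{105}, 193--225.

Fisher, R. A. and Tippett, L. H. C. (1928) Limiting forms of the frequency distribution of the largest or smallest member of a sample. \emph{Proceedings of the Cambridge Philosophical Society} \textbf{24}, 180--190.

Gaver, D. P. and Lewis, P. A. W. (1980) First-order autoregressive gamma sequences and point processes. \emph{Advances in Applied Probability} \textbf{12}, 727--745.

Gingrich, T. R., Horowitz, J. M., Perunov, N. and England, J. L. (2016) Dissipation bounds all steady-state current fluctuations. \emph{Physical Review Letters} \textbf{116}, 120601.

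Hall, P. (1979) On the rate of convergence of normal extremes. \emph{Journal of Applied Probability} \textbf{16}, 433--439.

Heffernan, J. E. and Resnick, S. I. (2007) Limit laws for random vectors with an extreme component. \emph{Annals of Applied Probability} \textbf{17}, 537--571.

Heffernan, J. E. and Tawn, J. A. (2004) A conditional approach for multivariate extreme values (with discussion). \emph{Journal of the Royal Statistical Society, Series B} \textbf{66}, 497--546.

Keef, C., Papastathopoulos, I. and Tawn, J. A. (2013) Estimation of the conditional distribution of a multivariate variable given that one of its components is large: additional constraints for the Heffernan and Tawn model. \emph{Journal of Multivariate Analysis} \textbf{115}, 396--404.

Laha, R. G. and Lukacs, E. (1960) On a problem connected with quadratic regression. \emph{Biometrika} \textbf{47}, 335--343.

Liskevich, V. A. and Perelmuter, M. A. (1995) Analyticity of submarkovian semigroups. \emph{Proceedings of the American Mathematical Society} \textbf{123}, 1097--1104.

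Liu, K., Gong, Z. and Ueda, M. (2020) Thermodynamic uncertainty relation for arbitrary initial states. \emph{Physical Review Letters} \textbf{125}, 140602.

Lugrin, T., Davison, A. C. and Tawn, J. A. (2019) Penultimate analysis of the conditional multivariate extremes tail model. arXiv:1902.06972.

Papastathopoulos, I., Strokorb, K., Tawn, J. A. and Butler, A. (2017) Extreme events of Markov chains. \emph{Advances in Applied Probability} \textbf{49}, 134--161.

Papastathopoulos, I. and Tawn, J. A. (2016) Conditioned limit laws for inverted max-stable processes. \emph{Journal of Multivariate Analysis} \textbf{150}, 214--228.

Resnick, S. I. and Zeber, D. (2014) Transition kernels and the conditional extreme value model. \emph{Extremes} \textbf{17}, 263--287.

Sato, K. (1999) \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Wadsworth, J. L. and Tawn, J. A. (2022) Higher-dimensional spatial extremes via single-site conditioning. \emph{Spatial Statistics} \textbf{51}, 100677.
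\par\endgroup
\end{document}
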